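# Asymptotic Normality and an Efficient Online Algorithm for Generically Perturbed Lipschitz Stochastic Difference-of-convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic difference-of-convex (DC) programs on a compact convex set, with sample components that are convex and uniformly Lipschitz. Neither the samples nor their expectations are assumed to be smooth, piecewise smooth or semialgebraic. We perturb the problem by a linear tilt and by a shift in the argument of the concave component. For almost every such perturbation, the problem has finitely many critical points. All critical points of its i.i.d. sample average approximation are then asymptotically normal around them, at the rate $n^{-1/2}$ and with the locally minimax covariance.

For these perturbed problems, and for independent data whose Wasserstein-1 distances to the target distribution are summable, we give an online DC algorithm that stores only its current batch. It converges almost surely to a strict local minimizer, attains the optimal covariance, and solves $O(\log n\,(\log\log n)^4)$ convex subproblems on $n$ samples. We also show that sample average *minimizers* of any uniformly Lipschitz loss on a compact set are asymptotically normal and efficient for almost every tilt, with no shift and no DC structure. The distributional and algorithmic guarantees are asymptotic, in fixed dimension.

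## 1. Introduction

This paper concerns the stochastic nonsmooth nonconvex problem

$$\underset{x\in C}{\text{minimize}}\quad f(x)\triangleq\underbrace{\mathbb E[G(x,\omega)]}_{\triangleq g(x)}-\underbrace{\mathbb E[H(x,\omega)]}_{\triangleq h(x)},\tag{1}$$

where $C\subset\mathbb R^p$ is compact and convex, $\omega\sim P$, and $G,H$ are convex and uniformly Lipschitz in $x$.

The DC algorithm (DCA) linearizes $h$ and solves the resulting convex problem. Ye, Cui and Wang (2025) analyze an online version that draws a new batch at every step from a time-varying distribution. They prove that every accumulation point is almost surely critical. They leave rates open, and they point out a gap in earlier work between nearly critical points and true critical points.

For smooth nondegenerate problems, much more is known. Empirical critical points lie within $O_P(n^{-1/2})$ of population critical points, their errors are asymptotically Gaussian, and online methods attain the best possible covariance. It is not clear that any of this should hold for (1). Empirical subdifferentials need not converge uniformly, even for convex functions of two variables (Tian and Royset, 2025). The expectations $g$ and $h$ may also have dense sets of kinks.

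Some nondegeneracy is necessary even in the smooth case: the empirical minimizer of $x^4+\omega x$, with $\omega$ a random sign, converges at the rate $n^{-1/6}$. We therefore embed (1) in the family

$$\underset{x\in C}{\text{minimize}}\quad g(x)-h(x+s)-\langle w,x\rangle,\qquad (w,s)\in\mathbb R^{2p},\tag{2}$$

and call $w$ the *tilt* and $s$ the *shift*. We show that the smooth theory holds for almost every member of this family. A user can obtain such a member by drawing $(w,s)$ uniformly from an arbitrarily small ball. This changes the objective by $O(\|w\|+\|s\|)$, and the guarantees then refer to the perturbed problem.

The main results are the following.

- **A central limit theorem for all critical points.** For almost every $(w,s)$, problem (2) has finitely many critical points. With i.i.d. data, the whole critical set of the sample average approximation (SAA) has an asymptotically Gaussian linear expansion in Hausdorff distance (Theorem 3.5). The same holds for nearly critical points with tolerance $o(n^{-1/2})$. The covariance is locally asymptotically minimax (Theorem 3.6).

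- **An efficient online algorithm.** Consider the same problems, with independent data whose Wasserstein-1 distances to $P$ are summable. The method of Ye et al. (2025), with a constant proximal parameter and batch sizes $N_t=\lceil t^a\rceil$, $a>2$, converges to a single critical point at the rate $O(\sqrt{\log t/N_t})$ (Theorem 4.2). A new adaptive method converges to a strict local minimizer and attains the optimal covariance with polylogarithmically many convex subproblems (Theorem 5.1).

- **The role of the shift.** Without the shift, the result for nearly critical points can fail for almost every tilt in an interval (Proposition 3.7). For minimizers the tilt suffices, and the loss may be any uniformly Lipschitz function (Theorem 3.8).

### 1.1. Related Literature

**Asymptotic normality in stochastic optimization.** Classical limit theorems assume second-order structure at the solution (Shapiro, 1989; Niemiro, 1992; King and Rockafellar, 1993). Chen et al. (2026) study subgradient methods for nonsmooth SAA under Hessian conditions on the population objective. Duchi and Ruan (2021) establish local minimax bounds for smooth constrained problems.

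The closest result to ours is that of Davis, Drusvyatskiy and Jiang (2024), who prove normality and optimality for nonsmooth problems with a smooth active manifold. Such manifolds exist generically for semialgebraic problems (Drusvyatskiy, Ioffe and Lewis, 2016), but expectations of semialgebraic functions need not be semialgebraic. We take the idea of perturbing both a linear term and an argument from the latter paper. We use no manifold.

**SAA of subdifferentials and critical points.** Mei, Bai and Montanari (2018) match empirical and population critical points for smooth Morse objectives. Qi et al. (2022) study consistency and rates of stationary points for a structured class of nonsmooth models. Graphical, uniform and pointwise bounds on subdifferentials are given by Davis and Drusvyatskiy (2022), Ruan (2024) and Ye et al. (2025), respectively. Tian and Royset (2025, 2026) give counterexamples and sufficient conditions for uniform laws. Areces, Duchi and Sommers (2026) use random tilts in convex problems to find points with a small population subgradient. Our subject is the location and limit law of all critical points.

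**Techniques.** The difference of Moreau envelopes was used by Themelis, Hermans and Patrinos (2020) and Sun and Sun (2023). Rockafellar (1985) obtained generalized second derivatives by differentiating proximal mappings. Nonnegativity of the linearization error is exploited in the sample complexity analysis of Carmon, Livni and Yehudayoff (2024). Solving growing batches and averaging the solutions is retrospective approximation (Chen and Schmeiser, 2001; Pasupathy, 2010). Perturbed iterates are used to escape saddles by Jin et al. (2017), and to reach directional stationary points by Feng and Yuan (2026).

## 2. Preliminaries

We write $\mathbb B(x,r)$ for a closed Euclidean ball and $\mathbb H$ for the Hausdorff distance. The indicator function and normal cone of $C$ are $i_C$ and $N_C$. The sample space $(\Omega,d)$ is a complete separable metric space, and $W_1$ is the Wasserstein-1 distance. Probability spaces are complete. Unless stated otherwise, the following assumption is in force.

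**Assumption 2.1.** The set $C$ is nonempty, compact and convex. The functions $G(\cdot,\omega),H(\cdot,\omega):\mathbb R^p\to\mathbb R$ are convex and $L$-Lipschitz, and are Borel measurable in $\omega$.

We normalize $G(0,\cdot)=H(0,\cdot)=0$. A bar marks an object built from sample averages, such as $\bar g_n=\frac1n\sum_{i\le n}G(\cdot,\omega_i)$. For i.i.d. data and a fixed ball, Hoeffding's inequality on a $1/n$-net gives, with probability at least $1-n^{-2}$,

$$\sup\big(|\bar g_n-g|+|\bar h_n-h|\big)=O\big(\sqrt{\log n/n}\big)\quad\text{on that ball.}\tag{3}$$

For $\epsilon\ge0$, the set of *nearly critical points* is

$$\mathcal S(\epsilon)\triangleq\big\{x\in C:\ \operatorname{dist}\big(\partial g(x)+N_C(x),\,\partial h(x')\big)\le\epsilon\ \text{ for some }x'\in\mathbb B(x,\epsilon)\big\},$$

where dist is the least distance between the two sets. The *critical points* form $\mathcal S(0)$. The SAA counterpart is $\bar{\mathcal S}_n(\epsilon)$.

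Define the proximal mappings

$$A(z)\triangleq\operatorname*{argmin}_{x\in C}\Big\{g(x)+\tfrac12\|x-z\|^2\Big\},\qquad B(z)\triangleq\operatorname*{argmin}_{x\in\mathbb R^p}\Big\{h(x)+\tfrac12\|x-z\|^2\Big\}.$$

Both are 1-Lipschitz gradients of convex functions. Their derivatives, where they exist, are therefore symmetric and positive semidefinite. A point $x$ is critical exactly when $x=A(z)=B(z)$ for some $z$.

Let $\Psi(z)$ be the first optimal value minus the second, so that $\nabla\Psi=B-A$. Inserting each minimizer into the other problem and using strong convexity gives

$$f(A(z))\le\Psi(z),\qquad\text{and}\qquad\Psi(z)\le f(B(z))-\tfrac12\|A(z)-B(z)\|^2\ \text{ if }B(z)\in C.\tag{4}$$

Strong convexity also gives a stability bound. Suppose $x$ minimizes $\phi+Q$ and $x'$ minimizes $\phi'+Q$, where $\phi,\phi'$ are finite and convex and $Q$ is 1-strongly convex. Then

$$\|x-x'\|^2\le|\phi(x)-\phi'(x)|+|\phi(x')-\phi'(x')|.\tag{5}$$

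We use three standard facts.

- **(F1)** A Lipschitz map $\Theta:\mathbb R^k\to\mathbb R^k$ is differentiable almost everywhere, and $\operatorname{vol}\Theta(E)\le\int_E|\det\nabla\Theta|$ for measurable $E$ (Federer, 1969, 3.1.6 and 3.2.3).
- **(F2)** If $\varphi(\cdot,\omega)$ is convex and $L$-Lipschitz, every subgradient of $\mathbb E\varphi(\cdot,\omega)$ at $x$ equals $\mathbb E\gamma$ for a measurable selection $\gamma(\omega)\in\partial\varphi(x,\omega)$ (Clarke, 1990, Theorem 2.7.2).
- **(F3)** The central limit theorem for i.i.d. square-integrable vectors remains valid after conditioning on any fixed event of positive probability (Rényi, 1958).

## 3. The Limit Distribution of SAA Critical Points

In this section the data are i.i.d. with law $P$. Proofs are in Appendix A.

### 3.1. Generic Regularity

**Definition 3.1.** Problem (1) is *regular* if, at every $z$ with $A(z)=B(z)$, both mappings are differentiable and $\nabla B(z)-\nabla A(z)$ is invertible.

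Differentiability is required only at these points, and not in a neighborhood of them.

**Theorem 3.2.** *Problem (2) is regular for Lebesgue almost every $(w,s)$. If $h$ is $C^2$, as for convex programs with $h=0$, then (2) with $s=0$ is regular for almost every $w$.*

Problem (2) has the form (1), with components $G(x,\omega)-\langle w,x\rangle$ and $H(x+s,\omega)$. Hence **every result below for regular problems holds for (2) for almost every $(w,s)$.**

**Proposition 3.3.** *A regular problem has finitely many critical points $x^1,\dots,x^m$, with $m\ge1$. For each $k$ there is a unique $z^k$ with $A(z^k)=B(z^k)=x^k$. Put $U_k=\nabla A(z^k)$ and $V_k=\nabla B(z^k)$. If $V_k-U_k\succ0$, then for some $c>0$ we have $f(x)\ge f(x^k)+c\|x-x^k\|^2$ for all $x\in C$ near $x^k$.*

### 3.2. The SAA Error of Proximal Mappings

The next estimate needs no regularity. It says that, near any fixed point, sampling acts on a proximal mapping mainly by translating its argument.

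Let $\varphi(\cdot,\omega)$ be convex and $L$-Lipschitz, and let $X$ be nonempty, closed and convex. Let $R$ and $\bar R_n$ be the proximal mappings of $\mathbb E\varphi+i_X$ and $\bar\varphi_n+i_X$. Fix $z^*$ and put $x^*=R(z^*)$. By (F2), there is a measurable selection $\gamma(\omega)\in\partial\varphi(x^*,\omega)$ with

$$\nu\triangleq z^*-x^*-\mathbb E\gamma\in N_X(x^*).\tag{6}$$

**Theorem 3.4.** *Let $\alpha_n=\frac1n\sum_{i\le n}\gamma(\omega_i)-\mathbb E\gamma$. There is a constant $c=c(p,L)$ such that, for $n\ge2$, with probability at least $1-n^{-2}$,*

$$\|\bar R_n(z+\alpha_n)-R(z)\|\le c\,\|z-z^*\|^{3/4}\Big(\frac{\log n}{n}\Big)^{1/4}\qquad\text{for all }z\in\mathbb B(z^*,1).$$

At distance $n^{-1/2}$ from $z^*$, the error is $n^{-5/8}$ up to a logarithm. This estimate takes the place of a uniform law for subdifferentials.

### 3.3. Asymptotic Normality and Efficiency

For a regular problem, choose selections $\gamma_k(\omega)\in\partial G(x^k,\omega)$ and $\eta_k(\omega)\in\partial H(x^k,\omega)$ satisfying (6) at $z^k$, with $X=C$ and $X=\mathbb R^p$ respectively. These selections appear only in the analysis. Define

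$$J_k\triangleq U_k(V_k-U_k)^{-1}V_k,\qquad\psi_k\triangleq-J_k\big(\gamma_k-\eta_k-\mathbb E[\gamma_k-\eta_k]\big),\qquad\Sigma_k\triangleq\mathbb E[\psi_k\psi_k^\top].$$

If $g,h$ are $C^2$ and $x^k$ is interior to $C$, then $J_k=\nabla^2f(x^k)^{-1}$ and $\Sigma_k$ is the usual sandwich covariance. In general, $\Sigma_k$ may be singular. Let $(Z_1,\dots,Z_m)$ be centered Gaussian with the covariance of $(\psi_1,\dots,\psi_m)$.

**Theorem 3.5.** *Let problem (1) be regular, and let $0\le\epsilon_n=o(n^{-1/2})$. Then*

$$\mathbb H\Big(\bar{\mathcal S}_n(\epsilon_n),\ \Big\{x^k+\frac1n\sum_{i=1}^n\psi_k(\omega_i):1\le k\le m\Big\}\Big)=o_P(n^{-1/2}).$$

*In particular, $\sqrt n\,\mathbb H(\bar{\mathcal S}_n(\epsilon_n),\mathcal S(0))$ converges in distribution to $\max_k\|Z_k\|$.*

The SAA may have many critical points near $x^k$. The theorem shows that at least one exists and that all of them share the same Gaussian fluctuation. This applies to minimizers, saddles and maximizers alike.

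To state the matching lower bound, let $q$ be a bounded measurable function with $\mathbb Eq=0$. For small $\theta>0$, put $dP_{\theta q}=(1+\theta q)\,dP$. Let $x^k(\theta q)$ be a critical point nearest to $x^k$ of problem (1) under $P_{\theta q}$.

**Theorem 3.6.** *Let problem (1) be regular. Then*

$$x^k(\theta q)=x^k+\theta\,\mathbb E[q\psi_k]+o(\theta).\tag{7}$$

*Consequently, for any estimators $\hat x_n$ and any loss $\ell\ge0$ with closed, convex, symmetric sublevel sets,*

$$\sup_{\mathcal Q}\ \liminf_{n\to\infty}\ \max_{q\in\mathcal Q}\ \mathbb E_{P_{q/\sqrt n}}\,\ell\Big(\sqrt n\big(\hat x_n-x^k(q/\sqrt n)\big)\Big)\ \ge\ \mathbb E\,\ell(Z_k),\tag{8}$$

*where $\mathcal Q$ ranges over finite sets of such functions $q$. An estimator with the expansion $x^k+\frac1n\sum_i\psi_k(\omega_i)+o_P(n^{-1/2})$ attains equality when $\ell$ is also bounded and continuous.*

### 3.4. Tilts without Shifts

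**Proposition 3.7.** *There are deterministic, convex, 1-Lipschitz $C^1$ functions $g,h$ on $\mathbb R$ with the following property. For $C=[0,1]$, $s=0$ and almost every $w\in(0,1/2)$, problem (2) satisfies*

$$\limsup_{n\to\infty}\ n^{b}\,\mathbb H\big(\mathcal S(1/n),\mathcal S(0)\big)=\infty\qquad\text{for every }b>0.$$

Thus a tilt alone does not give the conclusion of Theorem 3.5. It does suffice for minimizers, even outside the DC class. The next theorem does not use Assumption 2.1.

**Theorem 3.8.** *Let $X\subset\mathbb R^p$ be nonempty and compact. Let $F(\cdot,\omega)$ be $L$-Lipschitz on $\mathbb R^p$ and measurable in $\omega$, with $F(0,\cdot)=0$. For almost every $w$, the function $\mathbb EF(x,\omega)-\langle w,x\rangle$ has a unique minimizer $x^*$ on $X$. Moreover, there is a bounded mean-zero $\psi$ such that any measurable minimizers $\hat x_n$ of $\bar F_n(x)-\langle w,x\rangle$ on $X$ satisfy*

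$$\hat x_n=x^*+\frac1n\sum_{i=1}^n\psi(\omega_i)+o_P(n^{-1/2}).$$

*The conclusions of Theorem 3.6 hold for the minimizer, with $\psi$ in place of $\psi_k$.*

Applying the theorem to the countably many sets $X\cap\mathbb B$, with $\mathbb B$ a rational ball, gives a local version. For almost every $w$, the expansion holds at every local minimizer, with the SAA restricted to a suitable ball around it.

## 4. The Online DCA and Its Convergence Rate

We now allow the distribution to vary over time.

**Assumption 4.1.** The observations $\omega_i\sim P_i$ are independent, and $\sum_iW_1(P_i,P)<\infty$. The functions $G(x,\cdot)$ and $H(x,\cdot)$ are Lipschitz, uniformly for $x$ in each bounded set.

This drift condition is stronger than that of Ye et al. (2025), and a root-$n$ limit theorem needs a condition of about this strength. Take $G=|x-\omega|$, $H=0$ and $P$ uniform on $[-1,1]$. Moving the mass of $[-\delta,\delta]$ to the point $\delta$ costs $\delta^2$ in $W_1$ and moves the minimizer by $\delta$. A drift of order $1/n$ can therefore cause a bias of order $n^{-1/2}$.

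Split the stream into consecutive batches $I_t$ of sizes $N_t$. From now on, a bar with subscript $t$ refers to batch $I_t$. We set the proximal parameter to 1, since any other constant amounts to rescaling $G$ and $H$. With one batch used for both components, the online stochastic proximal DCA of Ye et al. (2025) is

$$y_t\in\partial\bar h_t(x_t),\qquad x_{t+1}=\bar A_t(x_t+y_t),\qquad x_1\in C.\tag{9}$$

**Theorem 4.2.** *Let problem (1) be regular, let Assumption 4.1 hold, and take $N_t=\lceil t^a\rceil$ with $a>2$. Almost surely, for any choice of the subgradients in (9), the sequence $x_t$ converges to a critical point $x^K$, and*

$$\|x_t-x^K\|=O\big(\sqrt{\log t/N_t}\big).$$

The proof is in Appendix B. In terms of the total sample size $n$, this rate is $n^{-a/(2a+2)}$ up to a logarithm. The limit is not guaranteed to be a local minimizer. The next section removes both shortcomings.

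## 5. An Efficient Adaptive Sampling Algorithm

Algorithm 1 runs the DCA on the current batch until the step falls slightly below the noise level $N_t^{-1/2}$. It then discards that batch and draws one twice as large. Each stage starts with a displacement slightly above the noise level. Set

$$N_t=2^t,\qquad\kappa_t=\log(t+2),\qquad\rho_t=\frac{\kappa_t}{\sqrt{N_t}},\qquad\epsilon_t=\frac1{\kappa_t\sqrt{N_t}}.$$

Fix unit vectors $u_1,u_2,\dots$ such that every tail of the sequence is dense in the unit sphere. Independent uniform directions have this property almost surely.

---

**Algorithm 1** Adaptive online DCA with averaging

1. Choose $z_0\in\mathbb R^p$. For $t=1,2,\dots$, perform Steps 2–5.
2. Read the next $N_t$ observations and discard the previous batch.
3. Set $z_{t,0}=z_{t-1}+\rho_tu_t$ and $x_{t,1}=\bar A_t(z_{t,0})$.
4. For $j=1,2,\dots$, choose any $y_{t,j}\in\partial\bar h_t(x_{t,j})$ and set
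$$z_{t,j}=x_{t,j}+y_{t,j},\qquad x_{t,j+1}=\bar A_t(z_{t,j}).$$
Stop at the first index $j=j_t$ with $\|x_{t,j+1}-x_{t,j}\|\le\epsilon_t$.
5. Set $z_t=z_{t,j_t}$ and $x_t=x_{t,j_t+1}$. With $n_t=\sum_{r\le t}N_r$, report $\hat x_t=n_t^{-1}\sum_{r\le t}N_rx_r$.

---

Each evaluation of $\bar A_t$ is one convex subproblem, solved exactly. The algorithm uses no problem constants.

**Theorem 5.1.** *Let problem (1) be regular and let Assumption 4.1 hold. Every stage of Algorithm 1 terminates. Almost surely, for any choice of subgradients:*

*(a) The sequences $x_t$ and $\hat x_t$ converge to a critical point $x^K$, which is a strict local minimizer with quadratic growth.*

*(b) The number of convex subproblems solved on the first $n=n_T$ observations is $O(\log n\,(\log\log n)^4)$.*

*If the iterates are random variables, then also:*

*(c) For every $k$ with $\mathbb P(K=k)>0$, conditionally on $K=k$,*
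$$\sqrt{n_T}\,(\hat x_T-x^k)\ \Longrightarrow\ \mathcal N(0,\Sigma_k).$$

The proof is in Appendix C. The constants in Theorems 4.2 and 5.1 depend on the problem and on the sample path. The covariance in (c) is that of the SAA on all $n_T$ observations, and it matches the lower bound (8). Discarding old data therefore costs nothing to first order.

## 6. An Application: Inference in Online Sparse Robust Regression

The regression model in Ye et al. (2025) combines an absolute loss with a capped-$\ell_1$ penalty. For an observation $\omega=(a,b)$, its components are, up to constants,

$$G(x,\omega)=|b-\langle a,x\rangle|+\lambda\alpha\|x\|_1,\qquad H(x)=\lambda\sum_j\max(1,\alpha|x_j|).$$

Assumption 2.1 holds when the features are bounded and $C$ is compact and convex. The shift slightly moves the points where the penalty is capped. The regression noise need not have a density, so the usual plug-in covariance estimates may be unavailable. The stage outputs of Algorithm 1 give confidence intervals directly.

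Fix an integer $M\ge2$ and a vector $c$. With sums over $T-M<t\le T$, define

$$\tilde n=\sum N_t,\qquad\tilde x=\frac1{\tilde n}\sum N_tx_t,\qquad\hat v=\frac1{M-1}\sum N_t\langle c,x_t-\tilde x\rangle^2.$$

**Corollary 6.1.** *Under the conditions of Theorem 5.1(c), suppose $c^\top\Sigma_kc>0$. Conditionally on $K=k$, the statistic $\sqrt{\tilde n/\hat v}\,\langle c,\tilde x-x^k\rangle$ converges in distribution to Student's law with $M-1$ degrees of freedom as $T\to\infty$.*

## 7. Conclusion

After almost every tilt and shift, a uniformly Lipschitz stochastic DC program on a compact convex set has Gaussian, locally minimax SAA asymptotics at all of its critical points. Under summable Wasserstein drift, an online DCA attains these asymptotics at a strict local minimizer. We do not obtain finite-sample bounds on the critical points that are uniform over problems. We also do not know whether a tilt alone suffices for the expansion of all *exact* empirical critical points.

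## A. The Limit Distribution of SAA Critical Points

### A.1. Proof of Theorem 3.2

The proximal mappings of (2) are $z\mapsto A(z+w)$ and $z\mapsto B(z+s)-s$. Suppose they agree at $z$, and put $a=z+w$ and $b=z+s$. Then

$$(w,s)=\Theta(a,b)\triangleq\big(a-b+B(b)-A(a),\ B(b)-A(a)\big).$$

The map $\Theta:\mathbb R^{2p}\to\mathbb R^{2p}$ is Lipschitz. Let $E_0$ be the set of pairs $(a,b)$ at which $\nabla A(a)$ or $\nabla B(b)$ does not exist. It is null by (F1) and Fubini's theorem. Outside $E_0$, subtracting the second block row from the first gives

$$\det\nabla\Theta(a,b)=\det\begin{pmatrix}I&-I\\-\nabla A(a)&\nabla B(b)\end{pmatrix}=\det\big(\nabla B(b)-\nabla A(a)\big).$$

Let $E_1$ be the set where this determinant vanishes. By (F1), $\Theta(E_0\cup E_1)$ is null. Every $(w,s)$ outside this image gives a regular problem.

If $h$ is $C^2$, then $B=(I+\nabla h)^{-1}$ is a $C^1$ diffeomorphism. For $s=0$, the equation $A(a)=B(z)$ with $a=z+w$ becomes $w=a-B^{-1}(A(a))$. The right side is Lipschitz in $a$, because $A$ takes values in $C$. Wherever $A$ is differentiable, its derivative is $I-\nabla B(z)^{-1}\nabla A(a)$. Apply (F1) as before. ∎

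### A.2. Proof of Proposition 3.3

A minimizer of $f$ on $C$ is critical, so $m\ge1$. The zeros of $B-A$ form a closed subset of $C+\mathbb B(0,L)$. They are isolated by regularity, and hence finite in number. The zeros with $A(z)=x$ form the convex set

$$x+\big[(\partial g(x)+N_C(x))\cap\partial h(x)\big],$$

which therefore has at most one point.

Suppose $V_k-U_k\succ0$. Then $V_k\succ0$, so $z^k$ is isolated in the convex set $B^{-1}(x^k)=x^k+\partial h(x^k)$. Hence $\partial h(x^k)$ is a singleton.

For $x\in C$, choose $z\in x+\partial h(x)$, so that $B(z)=x$. By outer semicontinuity of $\partial h$, we have $z\to z^k$ as $x\to x^k$. Since $\nabla\Psi(z^k)=0$ and $\nabla^2\Psi(z^k)\succ0$, inequality (4) gives, for $x$ near $x^k$,

$$f(x)\ge\Psi(z)\ge\Psi(z^k)+c\|z-z^k\|^2\ge f(x^k)+c\|x-x^k\|^2.\qquad∎$$

### A.3. Proof of Theorem 3.4

Define the linearization error

$$D(x,\omega)\triangleq\varphi(x,\omega)-\varphi(x^*,\omega)-\langle\gamma(\omega),x-x^*\rangle,$$

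with mean $D(x)$ and sample average $\bar D_n(x)$. It is convex and $2L$-Lipschitz in $x$, and it takes values in $[0,2L\|x-x^*\|]$. Its variance is thus at most $2L\|x-x^*\|D(x)$.

*Step 1: relative concentration.* Take an $n^{-2}$-net of $\mathbb B(x^*,1)$ with at most $(3n^2)^p$ points, and put $l=\log(2n^2(3n^2)^p)$. By Bernstein's inequality, with probability at least $1-n^{-2}$, every net point $x'$ satisfies

$$|\bar D_n(x')-D(x')|\le\sqrt{4L\|x'-x^*\|D(x')\,l/n}+2L\|x'-x^*\|\,l/n.$$

Put $\tau=12(L+1)l/n$. Let $\tau\le r\le1$ and $x\in\mathbb B(x^*,r)$. The nearest net point satisfies $\|x'-x^*\|\le2r$ and $D(x')\le D(x)+2Ln^{-2}$. Passing from $x'$ to $x$ changes $\bar D_n-D$ by at most $4Ln^{-2}$. Since $r\ge1/n$, we obtain

$$|\bar D_n(x)-D(x)|\le\sqrt{\tau rD(x)}+\tau r.\tag{10}$$

*Step 2: comparison of minimizers.* Fix $z$ with $r=\|z-z^*\|\le1$. Put $x=R(z)$ and $\tilde x=\bar R_n(z+\alpha_n)$. Expanding the squares and using (6) shows that $x$ minimizes $D+Q$ and $\tilde x$ minimizes $\bar D_n+Q$, where

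$$Q(y)\triangleq i_X(y)-\langle\nu,y-x^*\rangle+\tfrac12\|y-x^*\|^2-\langle z-z^*,y-x^*\rangle.$$

Since $\nu\in N_X(x^*)$, we have $Q\ge-r^2/2$. Both objectives vanish at $x^*$, so

$$D(x)\le r^2/2,\qquad\bar D_n(\tilde x)\le r^2/2.\tag{11}$$

When $z=z^*$, both minimizers equal $x^*$. Proximal mappings are 1-Lipschitz, so in general $x,\tilde x\in\mathbb B(x^*,r)$.

If $r<\tau$, then $\|x-\tilde x\|\le2r\le2r^{3/4}\tau^{1/4}$. If $r\ge\tau$, then (10) and (11) give

$$D(\tilde x)\le\tfrac12r^2+\tfrac12D(\tilde x)+\tfrac32\tau r,$$

so $D(\tilde x)\le4r^2$. Now (5) and (10) yield $\|x-\tilde x\|^2\le5\sqrt{\tau r^3}$. ∎

### A.4. A Deterministic Perturbation Lemma

**Lemma A.1.** *Let problem (1) be regular. Let $g_n,h_n$ be convex $L$-Lipschitz functions that converge to $g,h$ uniformly on bounded sets, and let $A_n,B_n$ be the corresponding proximal mappings. Suppose there are numbers $0<\sigma_n\to0$ and $\delta_n\to0$, and vectors $\alpha_n^k,\beta_n^k$ of norm at most $\sigma_n$, such that for every $k$ and $z\in\mathbb B(z^k,1)$,*

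$$\|A_n(z+\alpha_n^k)-A(z)\|+\|B_n(z+\beta_n^k)-B(z)\|\le\delta_n\big(\|z-z^k\|+\sigma_n\big).\tag{12}$$

*Then the following statements hold, also along subsequences.*

*(a) If $z_n$ is bounded and $B_n(z_n)-A_n(z_n)\to0$, then $\min_k\|z_n-z^k\|\to0$.*

*(b) If $e_n\to0$, then*
$$A_n(z^k+e_n)=x^k+U_k(e_n-\alpha_n^k)+o(\|e_n\|+\sigma_n),$$
$$B_n(z^k+e_n)=x^k+V_k(e_n-\beta_n^k)+o(\|e_n\|+\sigma_n).$$

*(c) If $z_n\to z^k$ and $B_n(z_n)-A_n(z_n)=o(\sigma_n)$, then $z_n-z^k=O(\sigma_n)$ and*
$$A_n(z_n)=x^k-J_k(\alpha_n^k-\beta_n^k)+o(\sigma_n).$$

*(d) For each $k$ there are points $z_n\to z^k$ with $A_n(z_n)=B_n(z_n)$ for all large $n$.*

*Proof.* By (5), $A_n\to A$ and $B_n\to B$ uniformly on bounded sets, which gives (a). Part (b) follows from (12) and differentiability at $z^k$. Since (b) holds for every sequence $e_n\to0$, it holds uniformly on any sequence of balls shrinking to $z^k$.

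For (c), drop the index $k$ and put $e_n=z_n-z^k$. Subtracting the expansions in (b) gives

$$(V-U)e_n=V\beta_n-U\alpha_n+o(\|e_n\|+\sigma_n).$$

Since $V-U$ is invertible, $e_n=O(\sigma_n)$ and

$$e_n-\alpha_n=(V-U)^{-1}V(\beta_n-\alpha_n)+o(\sigma_n).$$

Substituting this into the expansion of $A_n$ proves (c).

For (d), consider the continuous map $e\mapsto e-(V-U)^{-1}(B_n-A_n)(z^k+e)$. By (b), it is uniformly $o(\sqrt{\sigma_n})$ on $\mathbb B(0,\sqrt{\sigma_n})$. For large $n$ it maps this ball into itself, and Brouwer's theorem gives a fixed point. ∎

### A.5. Proof of Theorem 3.5

Let $\alpha_n^k$ and $\beta_n^k$ be the centered sample means of $\gamma_k$ and $\eta_k$. Put

$$\sigma_n=n^{-1/2}+\sum_k\big(\|\alpha_n^k\|+\|\beta_n^k\|\big).$$

Then $\sigma_n\to0$ almost surely, and $\mathbb E[\sqrt n\,\sigma_n]$ is bounded.

By the Borel–Cantelli lemma, (3) and the bounds of Theorem 3.4 at each $z^k$ hold almost surely for all large $n$. Moreover,

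$$r^{3/4}(\log n/n)^{1/4}\le(\log n/\sqrt n)^{1/4}\,(r+n^{-1/2}).$$

So Lemma A.1 applies almost surely to $(\bar g_n,\bar h_n)$.

Take any $x_n\in\bar{\mathcal S}_n(\epsilon_n)$. There are $x_n'\in\mathbb B(x_n,\epsilon_n)$, $v_n\in\partial\bar g_n(x_n)+N_C(x_n)$ and $v_n'\in\partial\bar h_n(x_n')$ with $\|v_n-v_n'\|\le\epsilon_n$. The points $z_n=x_n+v_n$ are bounded. We have $\bar A_n(z_n)=x_n$ and $\bar B_n(x_n'+v_n')=x_n'$, and hence

$$\|\bar B_n(z_n)-\bar A_n(z_n)\|\le3\epsilon_n=o(\sigma_n).$$

By parts (a) and (c) of the lemma, $x_n$ is within $o(\sigma_n)$ of one of the points

$$x^k-J_k(\alpha_n^k-\beta_n^k)=x^k+\frac1n\sum_i\psi_k(\omega_i).$$

Conversely, by (d) and (c), each of these points is within $o(\sigma_n)$ of an exact SAA critical point. The Hausdorff distance is thus $o(\sigma_n)$ almost surely, and so it is $o_P(n^{-1/2})$. The last assertion follows from the multivariate central limit theorem. ∎

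### A.6. Proof of Theorem 3.6

Repeat Step 2 of Section A.3 with the empirical measure replaced by $P_{\theta q}$ and $\alpha_n$ replaced by $\theta\mathbb E[q\gamma]$. Let $D_\theta$ be the mean of the linearization error under $P_{\theta q}$. Because that error is nonnegative,

$$|D_\theta-D|\le\theta\|q\|_\infty D.$$

When $\theta\|q\|_\infty\le1/2$, the analogue of (11) gives $D(x),D(\tilde x)\le r^2$. Then (5) gives $\|x-\tilde x\|^2\le2\theta\|q\|_\infty r^2$.

Lemma A.1 therefore applies along any sequence $\theta\downarrow0$, with

$$\alpha^k=\theta\mathbb E[q\gamma_k],\qquad\beta^k=\theta\mathbb E[q\eta_k],\qquad\sigma=\theta(1+L\|q\|_\infty).$$

Parts (d), (a) and (c) yield (7).

Each path $P_{\theta q}$ is differentiable in quadratic mean with score $q$. These scores form a linear space containing the coordinates of $\psi_k$. Thus (7) says that the parameter is pathwise differentiable with efficient influence function $\psi_k$. For such a parameter, (8) is the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21).

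Finally, take an estimator with the stated expansion. By Le Cam's third lemma and (7), its normalized error converges to $\mathcal N(0,\Sigma_k)$ under each sequence $P_{q/\sqrt n}$. This gives equality for bounded continuous $\ell$. ∎

### A.7. Proof of Proposition 3.7

Let $l_k=4^{-k!}$, so that $\sum_{j>k}l_j\le2l_{k+1}\le l_k/2$. For a nondyadic $c\in(0,1)$ with binary digits $c_k$, put $\xi(c)=\sum_kc_kl_k$. The map $\xi$ is strictly increasing and continuous on its domain.

Let $\Gamma$ be the distribution function of $\xi(c)$ for uniform $c$. It is continuous, and $\Gamma(\xi(c))=c$. Set $g(x)=\int_0^x\Gamma$ and $h=g/2$. If $c^*=2w\in(0,1)$ is nondyadic, the only critical point of (2) is $\xi(c^*)$.

Fix $k$. Let $I$ be the dyadic interval whose points share the first $k-1$ digits of $c^*$ but not the $k$th. Choose $c\in I$ so close to the endpoint nearest $c^*$ that $c'=2c-c^*$ also lies in $I$, with $c$ and $c'$ both nondyadic. Then

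$$g'(\xi(c))-w=h'(\xi(c')),\qquad|\xi(c)-\xi(c')|\le2l_{k+1},\qquad|\xi(c)-\xi(c^*)|\ge l_k/2.$$

For $n=1/(2l_{k+1})$, the point $\xi(c)$ therefore lies in $\mathcal S(1/n)$. Its distance from $\mathcal S(0)$ is at least $\frac12(2n)^{-1/(k+1)}$. Let $k\to\infty$. ∎

### A.8. Proof of Theorem 3.8

In this proof, $f=\mathbb EF$. Define the finite, Lipschitz, convex function

$$\vartheta(w)=\max_{x\in X}\{\langle w,x\rangle-f(x)\}.$$

Every maximizer belongs to $\partial\vartheta(w)$. Let $x(w)$ be one of them.

*Step 1: the admissible tilts.* By Alexandrov's theorem (Rockafellar and Wets, 1998, Theorems 13.2 and 13.51), for almost every $w$ there is a symmetric matrix $J=J(w)\succeq0$ such that

$$\begin{aligned}\partial\vartheta(w+v)&\subset x(w)+Jv+\mathbb B(0,o(\|v\|)),\\ \vartheta(w+v)&=\vartheta(w)+\langle x(w),v\rangle+\tfrac12v^\top Jv+o(\|v\|^2).\end{aligned}\tag{13}$$

At such $w$, the maximizer is unique.

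For fixed $\omega$, the function $w'\mapsto F(x(w'),\omega)$ has bounded difference quotients at every such $w$. Stepanov's theorem (Federer, 1969, 3.1.9) says that a function is differentiable at almost every point where this holds. By (13), differentiability at $w$ is equivalent to differentiability at $0$ of

$$v\mapsto F(x(w)+J(w)v,\omega).$$

This is tangential differentiability of the kind used by Ambrosio and Dal Maso (1990). The condition is jointly measurable in $(w,\omega)$, because the displayed function is Lipschitz and rational $v$ suffice to test it.

By Fubini's theorem, for almost every $w$ this function has a gradient $\chi(\omega)$ at $0$ for $P$-almost every $\omega$, and $\|\chi\|\le L\|J\|$. Fix such a $w$. Put $x^*=x(w)$ and $\psi=\mathbb E\chi-\chi$.

*Step 2: the population objective.* For $u\in\sqrt n(X-x^*)$, let

$$\Lambda_n(u)=n\big[f(x^*+u/\sqrt n)-f(x^*)-\langle w,u\rangle/\sqrt n\big].$$

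The definition of $\vartheta$ gives, for every $v$,

$$\Lambda_n(u)\ge\langle v,u\rangle-n\big[\vartheta(w+v/\sqrt n)-\vartheta(w)-\langle x^*,v\rangle/\sqrt n\big].\tag{14}$$

Equality holds at $u_n(v)=\sqrt n\,(x(w+v/\sqrt n)-x^*)$, and $u_n(v)\to Jv$.

The subtracted term in (14) tends to $\frac12v^\top Jv$. By (13) and the Lipschitz continuity of $\vartheta$, it is also at most $c_0\|v\|^2$ for all $n$ and $v$, for some $c_0>0$. Optimizing over $v$ gives $\Lambda_n(u)\ge\|u\|^2/(4c_0)$.

*Step 3: the sampling error.* The point $\hat u_n=\sqrt n(\hat x_n-x^*)$ minimizes $\Lambda_n+Y_n$, where

$$Y_n(u)=n\big[(\bar F_n-f)(x^*+u/\sqrt n)-(\bar F_n-f)(x^*)\big].$$

By Hoeffding's inequality, $Y_n(u)-Y_n(u')$ is sub-Gaussian with parameter $L\|u-u'\|$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) then shows that $Y_n$ is tight for locally uniform convergence. It also gives $\mathbb E\sup_{\|u\|\le r}|Y_n(u)|\le c_1r$.

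Since $\Lambda_n(\hat u_n)+Y_n(\hat u_n)\le0$, Markov's inequality on the shells $2^i<\|u\|\le2^{i+1}$ gives $\mathbb P(\|\hat u_n\|>2^j)\le c_22^{-j}$. So $\hat u_n$ is tight.

Put $S_n=n^{-1/2}\sum_i(\chi(\omega_i)-\mathbb E\chi)$. For each $v$, dominated convergence gives

$$\sqrt n\big[F(x^*+Jv/\sqrt n,\omega)-F(x^*,\omega)\big]\to\langle\chi(\omega),v\rangle\quad\text{in }L^2(P).$$

Hence $Y_n(Jv)-\langle S_n,v\rangle\to0$ in $L^2$.

*Step 4: the limit.* Let $(\hat u,Y,S)$ be a subsequential limit in law of $(\hat u_n,Y_n,S_n)$. By Skorokhod's representation, we may assume almost sure convergence. By Step 3 and continuity, $Y(Jv)=\langle S,v\rangle$ for all $v$. Comparing $\hat u_n$ with $u_n(v')$ and using (14) gives

$$\langle v,\hat u\rangle-\tfrac12v^\top Jv+Y(\hat u)\le\tfrac12v'^\top Jv'+\langle S,v'\rangle\qquad\text{for all }v,v'.$$

Letting $v$ range over $\ker J$ shows that $\hat u=Jv_0$ for some $v_0$. Taking $v=v_0$ then shows that $v_0$ minimizes the right side. Therefore $\hat u=Jv_0=-S$. It follows that $\hat u_n+S_n\to0$ in probability, which is the claimed expansion.

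*Step 5: efficiency.* For minimizers under $P_{\theta q}$, replace $n^{-1/2}$ by $\theta$ and replace $Y_n$ by

$$Y_\theta(u)=\theta^{-1}\mathbb E\big[q(\omega)\big(F(x^*+\theta u,\omega)-F(x^*,\omega)\big)\big].$$

These functions are uniformly Lipschitz and vanish at $0$, so the rescaled minimizers are bounded. Also $Y_\theta(Jv)\to\langle\mathbb E[q\chi],v\rangle$. Step 4 applies with the Arzelà–Ascoli theorem in place of tightness and with $S=\mathbb E[q\chi]$. This gives (7) with $\psi$ in place of $\psi_k$. The remaining conclusions follow as in Section A.6. ∎

## B. Convergence Rate of the Online DCA

### B.1. Batches from Time-varying Distributions

**Lemma B.1.** *Let problem (1) be regular, let Assumption 4.1 hold, and let the batch sizes $N_t\ge t$ be deterministic. On an extension of the probability space, there are i.i.d. variables $\omega_i'\sim P$ with the following property. Let $\alpha_t^k,\beta_t^k$ be the centered means of $\gamma_k(\omega_i'),\eta_k(\omega_i')$ over $i\in I_t$, and put*

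$$\sigma_t=N_t^{-1/2}+\sum_k\big(\|\alpha_t^k\|+\|\beta_t^k\|\big).$$

*Almost surely, $(\bar g_t,\bar h_t)$ satisfies the hypotheses of Lemma A.1, and*

$$\sigma_t=O\big(\sqrt{\log t/N_t}\big),\qquad\sup_C|\bar f_t-f|=O\big(\sqrt{\log N_t/N_t}\big).$$

*Proof.* Couple the pairs $(\omega_i,\omega_i')$ independently so that $\mathbb E\,d(\omega_i,\omega_i')\le W_1(P_i,P)+2^{-i}$. Then $\sum_id(\omega_i,\omega_i')<\infty$ almost surely.

On bounded sets, the batch averages built from the two streams therefore differ by $o(1/N_t)$. By (5), their proximal mappings differ by $o(N_t^{-1/2})$, which is absorbed in (12).

For the i.i.d. stream, $\sum_tN_t^{-2}<\infty$. So (3) and (12) hold for all large $t$, as in Section A.5. The bound on $\sigma_t$ follows from Hoeffding's inequality and the Borel–Cantelli lemma. ∎

### B.2. Proof of Theorem 4.2

Work on the event of Lemma B.1. Put $b_t=\sqrt{\log t/N_t}$ and $z_t=x_t+y_t$. Then $z_t$ is bounded, and

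$$\bar B_t(z_t)=x_t,\qquad\bar A_t(z_t)=x_{t+1}.$$

By (4),

$$f(x_{t+1})\le f(x_t)-\tfrac12\|x_{t+1}-x_t\|^2+O(b_t).$$

Since $a>2$, we have $\sum b_t<\infty$, and so $x_{t+1}-x_t\to0$. By Lemma A.1(a), $x_t$ approaches the finite critical set. As its steps vanish, it converges to one point $x^K$, and then $z_t\to z^K$.

Drop the index $K$ and put $e_t=z_t-z^K$. The identity $\bar B_{t+1}(z_{t+1})=\bar A_t(z_t)$ and Lemma A.1(b) give

$$Ve_{t+1}=Ue_t+O(b_t)+o(\|e_t\|+\|e_{t+1}\|).\tag{15}$$

The matrices $U,V$ are positive semidefinite and $V-U$ is invertible, so $U+V\succ0$. Hence there is an invertible $E$ such that $E^\top UE$ and $E^\top VE$ are diagonal. Their entries $\lambda_j,\lambda_j'\ge0$ satisfy $\lambda_j\ne\lambda_j'$.

Let $r_t=\|E^{-1}e_t\|_\infty$ and multiply (15) by $E^\top$. For coordinates with $\lambda_j<\lambda_j'$, use the equation at time $t-1$. For the other coordinates, use it at time $t$. After absorbing the $o(\cdot)$ terms, we obtain $\theta\in(0,1)$, $c$ and $t_0\ge2$ such that

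$$r_t\le\theta\max(r_{t-1},r_{t+1})+cb_t\qquad(t>t_0).$$

Since $b_{t+1}/b_t\to1$, we may also assume $\theta\max(b_{t-1},b_{t+1})\le\frac{1+\theta}2b_t$ for $t>t_0$.

Choose $c'\ge2c/(1-\theta)$ with $r_{t_0}\le c'b_{t_0}$, and put $\Delta_t=r_t-c'b_t$. Then $\Delta_{t_0}\le0$, $\Delta_t\to0$, and

$$\Delta_t\le\theta\max(\Delta_{t-1},\Delta_{t+1})\qquad(t>t_0).$$

A positive supremum of $\Delta_t$ over $t\ge t_0$ would be attained at some $t>t_0$, contradicting this inequality. Thus $r_t=O(b_t)$. Lemma A.1(b) now gives $x_t-x^K=O(b_t)$. ∎

## C. The Adaptive Sampling Algorithm

### C.1. Proof of Theorem 5.1

For $j\ge1$, put $d_{t,j}=x_{t,j+1}-x_{t,j}$. Since $\bar B_t(z_{t,j})=x_{t,j}\in C$, we have $d_{t,j}=(\bar A_t-\bar B_t)(z_{t,j})$. By (4),

$$\bar\Psi_t(z_{t,j})+\tfrac12\|d_{t,j}\|^2\le\bar f_t(x_{t,j})\le\bar\Psi_t(z_{t,j-1}).$$

Since $\bar f_t$ is bounded below on $C$, each stage terminates, and

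$$\tfrac12\sum_{j=1}^{j_t}\|d_{t,j}\|^2\le\bar\Psi_t(z_{t,0})-\bar\Psi_t(z_t).\tag{16}$$

All points $z_{t,j}$ lie in one bounded set. Work on the event of Lemma B.1, on which $\bar\Psi_t\to\Psi$ uniformly on bounded sets.

*Step 1: a single limit.* By the stopping rule and Lemma A.1(a), there are indices $k(t)$ with $z_t-z^{k(t)}\to0$. The right side of (16) is nonnegative and equals

$$f(x^{k(t-1)})-f(x^{k(t)})+o(1).$$

There are finitely many critical values. So $f(x^{k(t)})$ is eventually nonincreasing, and hence eventually constant. Now (16) gives $\max_j\|d_{t,j}\|\to0$.

By Lemma A.1(a), all inner iterates of stage $t$ are then within $o(1)$ of the finite critical set. They start at $x^{k(t-1)}+o(1)$ and move by steps of size $o(1)$. Therefore $k(t)=k(t-1)$ for large $t$. Call the final index $K$.

Since $\epsilon_t=o(\sigma_t)$, Lemma A.1(c) gives

$$z_t-z^K=O(\sigma_t),\qquad x_t=x^K+\frac1{N_t}\sum_{i\in I_t}\psi_K(\omega_i')+\sigma_t\zeta_t,\qquad\zeta_t\to0.\tag{17}$$

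In particular, $x_t$ and $\hat x_t$ converge to $x^K$.

*Step 2: local minimality and the subproblem count.* By Lemma B.1, both $\sigma_{t-1}$ and $\sigma_t$ are $o(\rho_t)$. Lemma A.1(b) gives

$$\nabla\bar\Psi_t(z^K+e)=(V_K-U_K)e+o(\rho_t)\qquad\text{uniformly for }\|e\|\le2\rho_t.$$

Also $z_t=z^K+o(\rho_t)$ and $z_{t,0}=z^K+\rho_tu_t+o(\rho_t)$. Integrating the gradient turns (16) into

$$0\le\sum_{j=1}^{j_t}\|d_{t,j}\|^2\le\rho_t^2\big(u_t^\top(V_K-U_K)u_t+o(1)\big).\tag{18}$$

Every tail of $(u_t)$ is dense in the sphere, so $V_K-U_K\succeq0$. This matrix is invertible, and hence positive definite. Proposition 3.3 now proves (a).

Every step before the last has length greater than $\epsilon_t$. So (18) gives

$$j_t\le1+O(\rho_t^2/\epsilon_t^2)=O(\kappa_t^4).$$

Summing over $t\le T$ and using $n_T=2^{T+1}-2$ proves (b).

*Step 3: the limit law.* By (17),

$$\Big\|\sqrt{n_T}(\hat x_T-x^K)-\frac1{\sqrt{n_T}}\sum_{i\le n_T}\psi_K(\omega_i')\Big\|\le\sum_{t\le T}2^{-(T-t)/2}\big(\sqrt{N_t}\,\sigma_t\big)\|\zeta_t\|.$$

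The variables $\sqrt{N_t}\,\sigma_t$ have bounded means. The terms with $t\le T/2$ therefore contribute $\sup_t\|\zeta_t\|\cdot O_P(2^{-T/4})$. The remaining terms contribute $\sup_{t>T/2}\|\zeta_t\|\cdot O_P(1)$. Both contributions are $o_P(1)$.

Applying (F3) to the vectors $\psi_k(\omega_i')$ and the event $\{K=k\}$ proves (c). ∎

### C.2. Proof of Corollary 6.1

The $M$ vectors $N_t^{-1/2}\sum_{i\in I_t}\psi_k(\omega_i')$, for $T-M<t\le T$, converge jointly to independent $\mathcal N(0,\Sigma_k)$ vectors. For large $T$, they are independent of any fixed initial part of the stream $(\omega_i')$.

The conditional probability of $\{K=k\}$ given this whole stream can be approximated in $L^1$ by functions of such initial parts. So the same joint limit holds conditionally on $K=k$.

By (17), the variables $\sqrt{N_t}\,\langle c,x_t-x^k\rangle$ then converge conditionally to a vector $Y$ with independent $\mathcal N(0,c^\top\Sigma_kc)$ coordinates. The unit vector $e=(\sqrt{N_t/\tilde n})_{T-M<t\le T}$ does not depend on $T$. By the continuous mapping theorem, the statistic converges to

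$$\frac{\langle e,Y\rangle}{\|Y-\langle e,Y\rangle e\|/\sqrt{M-1}},$$

which has Student's law with $M-1$ degrees of freedom. ∎
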